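# Sharp worst-case bounds for the local convergence of relaxation modulus-based matrix splitting iteration methods

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how much the choice of parameters can accelerate, in the worst case, the relaxation modulus-based matrix splitting iteration method for the linear complementarity problem LCP$(q,A)$. For $H_+$-matrices whose absolute Jacobi matrix has spectral radius at most $\mu<1$, the best worst-case convergence factor over all splittings and constant parameter matrices independent of $q$ is $\gamma=\mu/(1+\sqrt{1-\mu^2})$. It is attained without relaxation. Adaptive relaxation does not improve this factor, provided that the iterates keep the signs of the solution. For every $k$ and $\eta<\gamma$, there are explicit $M$-matrices of large order $n$ for which $k$ such steps cannot guarantee an error reduction by $\eta^k$, even if each step combines $n^c$ arbitrary precomputed matrices with coefficients that depend on the exact solution. Here $c>0$ depends on $\mu$, $\eta$ and $k$.

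## 1 Introduction

Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in\mathbf R^n$ with
$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0 .$$
Its theory and applications are described in [3].

The modulus method of van Bokhoven [23] was developed into a family of matrix splitting iterations by Bai [1], and was extended further in [14, 25, 27]. Zheng, Li and Vong [26] added a relaxation step with a parameter matrix $P$, and relaxed two-sweep methods followed [18]. Two questions are left open in [26]. Its Remark 2.3 points out the difficulty of finding the matrix $P$ that gives the best rate. Its Section 4 derives an ideal scalar parameter, which depends on the unknown solution, together with computable substitutes, and its conclusions ask for better ones. Adaptive parameter selection is still listed as a challenge in the recent review [13].

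The known optimality results are narrower. For $H_+$-matrices, the parameters in [4, 10] are chosen by minimizing upper bounds, which leads to the diagonal of $A$ as the diagonal parameter. For symmetric positive definite matrices with condition number $\kappa$, the modulus method attains the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [6, 11]. Giselsson and Boyd [8] proved, in the setting of Douglas–Rachford splitting, that constant scalar parameters cannot improve this factor. However, their example is diagonal, so a matrix parameter solves it in one step. The oracle lower bounds in [5, 16] assume that $A$ is accessed only through matrix–vector products. They do not apply here, because $P$ may be any function of $A$. For a linear system, a suitable $P$ gives the solution at once.

In this paper, we answer both questions in the worst-case sense. For $0<\mu<1$, put
$$s=\sqrt{1-\mu^2},\qquad \gamma=\frac{\mu}{1+s}=\sqrt{\frac{1-s}{1+s}} .\tag{1}$$
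The main results are the following.

- Over all splittings and all constant parameter matrices independent of $q$, the best worst-case convergence factor on the class $\mathcal H_\mu$ defined below is exactly $\gamma$ (Corollary 3.9).
- Suppose that the diagonal parameters and a space of $n\times n$ matrices of dimension $n^{o(1)}$ are fixed before $q$ is known. Let each step apply matrices from this space, selected with full knowledge of the solution, to all previous residuals. If the iterates stay near the solution when they start near it, then the best worst-case error reduction in $k$ steps, over matrices of all orders with $\|I-A\|_2\le\mu$, is exactly $\gamma^k$ for every $k$. The hard matrices can be taken either in $\mathcal H_\mu$ or symmetric positive definite (Theorem 4.15 and Corollary 4.16).

The lower bounds rest on the fact that one set of matrices must serve all $2^n$ sign patterns of the solution. With prescribed coefficients, $k$ steps compute a polynomial of degree at most $k$ in the pattern, so the polynomial method for Boolean functions [2, 15] applies. Adaptive coefficients are arbitrary functions of the pattern, and this argument then fails (Example 5.19). Our main tool is a direct sum theorem for polynomial approximation that allows such coefficients (Lemma 4.13). Direct sum theorems without them were proved by Sherstov [19]. The dimension count in our proof adapts an idea of Smolensky [20].

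We use the following notation. The vector of ones is $e$, the $i$th unit vector is $e_i$, and absolute values are taken entrywise. Write $A=D_A-B_A$, where $D_A$ is the diagonal part of $A$. The matrix $A$ is an $H_+$-matrix if its diagonal entries are positive and $\rho(D_A^{-1}|B_A|)<1$. It is an $M$-matrix if moreover $B_A\ge0$. The set of $H_+$-matrices of all orders with $\rho(D_A^{-1}|B_A|)\le\mu$ is denoted by $\mathcal H_\mu$. The cyclic shift $\Pi_m$ of order $m$ is given by $\Pi_me_i=e_{i+1}$ for $i<m$ and $\Pi_me_m=e_1$. All system matrices below are $H_+$-matrices or positive definite, so LCP$(q,A)$ has a unique solution $(z^*,r^*)$ [3].

Section 2 describes the methods. Constant parameters are treated in Section 3, and adaptive parameters in Section 4. Section 5 contains two examples, and Section 6 concludes the paper.

## 2 The relaxation modulus-based matrix splitting iteration methods

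For positive diagonal matrices $\Omega_1$ and $\Omega_2$, let
$$z(x)=\Omega_1(|x|+x),\qquad r(x)=\Omega_2(|x|-x),\qquad F(x)=Az(x)+q-r(x).$$
The only zero of $F$ is $x^*=\frac12(\Omega_1^{-1}z^*-\Omega_2^{-1}r^*)$.

**Method 2.1** [26] *Choose $\Omega_1$, $\Omega_2$, a matrix $P\in\mathbf R^{n\times n}$ and a splitting $A\Omega_1=M_{\Omega_1}-N_{\Omega_1}$ with $\Omega_2+M_{\Omega_1}$ nonsingular. Starting from $x^{(0)}$, compute for $k=1,2,\dots$*
$$\begin{cases}(\Omega_2+M_{\Omega_1})x^{(k-\frac12)}=N_{\Omega_1}x^{(k-1)}+(\Omega_2-A\Omega_1)|x^{(k-1)}|-q,\\ x^{(k)}=(I-P)x^{(k-1)}+Px^{(k-\frac12)} .\end{cases}$$

Eliminating the half step gives
$$x^{(k)}=x^{(k-1)}-QF(x^{(k-1)}),\qquad Q=P(\Omega_2+M_{\Omega_1})^{-1}.\tag{2}$$
To treat varying parameters, we enlarge (2) as follows.

**Method 2.2 (The adaptive relaxation method)** *Knowing $A$ but not $q$, choose $\Omega_1$, $\Omega_2$ and a linear space $\mathcal Q\subseteq\mathbf R^{n\times n}$. Starting from $x^{(0)}$, compute for $j=1,2,\dots$*
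$$x^{(j)}=x^{(j-1)}-\sum_{i=0}^{j-1}Q_{ji}F(x^{(i)}),\qquad Q_{ji}\in\mathcal Q,\tag{3}$$
*where the matrices $Q_{ji}$ may depend on $q$, $x^{(0)}$ and $x^*$ in any way.*

*Remark 2.3* With $\dim\mathcal Q=1$, Method 2.2 contains every rule for the scalar $\theta$ in [26], including the ideal parameter [26, (29)]. It also contains Anderson acceleration [24] of (2). Larger spaces cover prescribed sequences of matrices $P$ and of splittings, and their adaptive combinations. The two-step method [25] is included if each half step is counted as a step. Methods that use new entries of $|x|$ within a sweep, such as [27], are not of the form (3).

We measure convergence in two ways. The *convergence factor* $R$ of Method 2.1 is the infimum of all $\eta>0$ with the following property: for every $q$ there is a constant $C$ such that
$$\|x^{(k)}-x^*\|_2\le C\eta^k\|x^{(0)}-x^*\|_2$$
for all $k$ and all $x^{(0)}$ in some neighbourhood of $x^*$.

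For a fixed number of steps, we need a measure of error that does not depend on the scaling by $\Omega_1$ and $\Omega_2$. We use
$$\mathcal E(x)=\|s(z(x)-z^*)-(r(x)-r^*)\|_2 .\tag{4}$$
Since $(z-z^*)^T(r-r^*)\le0$, we have $\mathcal E(x)^2\ge s^2\|z-z^*\|_2^2+\|r-r^*\|_2^2$. If $\Omega_1=I$ and $\Omega_2=sI$, then $\mathcal E(x)=2s\|x-x^*\|_2$.

For $\lambda\in\{0,1\}^n$, let $\Lambda=\operatorname{diag}(\lambda)$ and
$$A_\lambda=I-(I-A)\Lambda,\qquad W_\lambda=2\Omega_1\Lambda+2\Omega_2(I-\Lambda),$$
$$H_\lambda=A_\lambda W_\lambda=2A\Omega_1\Lambda+2\Omega_2(I-\Lambda).\tag{5}$$
The entries of $H_\lambda$ are affine functions of $\lambda$.

**Lemma 2.4** *For every $\lambda\in\{0,1\}^n$ there is a vector $q$ for which $x^*=2\lambda-e$. If $x=x^*+d$ has the same signs as $x^*$, then*
$$F(x)=H_\lambda d,\qquad \mathcal E(x)=\|d\|_\lambda:=\|(s\Lambda+I-\Lambda)W_\lambda d\|_2 .$$

*Proof* Take $q=r(2\lambda-e)-Az(2\lambda-e)$. On the orthant of $x^*$ we have $z(x)=2\Omega_1\Lambda x$ and $r(x)=-2\Omega_2(I-\Lambda)x$. Both identities follow. □

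## 3 Convergence analysis

In this section, the parameters of Method 2.1 are constant and independent of $q$. We need two lemmas, one for the upper bound and one for the lower bound.

**Lemma 3.5** *Let $\|X\|_2\le\mu'$, where $\mu\le\mu'<1$, and let $C(X)=((1+s)I-X)^{-1}(X-(1-s)I)$. Then*
$$\|C(X)\|_2^2\le\gamma^2+2(\mu'^2-\mu^2)/s .$$

*Proof* Write a given vector as $u=(1+s)y-Xy$. Then $C(X)u=Xy-(1-s)y$ and $\|u\|_2\ge s\|y\|_2$. Expanding the squares gives
$$(1+s)\|C(X)u\|_2^2-(1-s)\|u\|_2^2=2s\big(\|Xy\|_2^2-\mu^2\|y\|_2^2\big)\le\frac2s(\mu'^2-\mu^2)\|u\|_2^2 .$$
Now divide by $1+s$ and use (1). □

For an integer $m\ge2$, let $\Sigma$ be the set of pairs $\sigma=(t,\pi)$, where $t\in\{0,\dots,m\}$ and $\pi$ is a permutation of $\{1,\dots,m\}$. Put $\lambda_i(\sigma)=1$ if $\pi(i)\le t$, and $\lambda_i(\sigma)=0$ otherwise. Thus $\lambda(\sigma)$ has $t$ ones, and every vector in $\{0,1\}^m$ occurs. We give $\Sigma$ and its powers the uniform probability, and write $\|f\|=(\mathbb Ef^2)^{1/2}$ for real functions on them.

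Let $\mathcal P_K$ be the space of functions on $\Sigma$ that are polynomials of degree at most $K$ in $\lambda_1,\dots,\lambda_m$, and put
$$\delta_K(f)=\min_{p\in\mathcal P_K}\|f-p\| .$$
The average over $\pi$ of a product of $i$ distinct variables is $\binom ti/\binom mi$. Hence the average of any $p\in\mathcal P_K$ over $\pi$ is a polynomial of degree at most $K$ in $t$. This is the symmetrization of Minsky and Papert [15]. If $f$ depends only on $t$, Jensen's inequality gives
$$\delta_K(f)^2\ge\min_{\deg p\le K}\frac1{m+1}\sum_{t=0}^m(f(t)-p(t))^2 .\tag{6}$$

The approximation of $\lambda_1\cdots\lambda_m$ is understood up to constant factors in the degree [2]. We need the exact exponential rate.

**Lemma 3.6** *If $j$ is an integer with $1\le j\le sm$, then*
$$\delta_{j-1}(\lambda_1\cdots\lambda_m)\ge\frac{\gamma^j\mu^{-j/s}}{\sqrt{m+1}} .$$

*Proof* The function is the indicator of $t=m$. The discrete Chebyshev polynomials $\chi_0,\dots,\chi_m$ are orthogonal on $\{0,\dots,m\}$, have $\deg\chi_i=i$, and satisfy [22, Section 2.8]
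$$\sum_{t=0}^m\chi_i(t)^2=\frac{(m+i+1)!}{(2i+1)(m-i)!},\qquad |\chi_i(m)|=\frac{m!}{(m-i)!}.$$
Put $b_i=\prod_{l=1}^i\frac{m+1-l}{m+l}$, so that $b_{m+1}=0$. Then
$$\frac{\chi_i(m)^2}{\sum_t\chi_i(t)^2}=\frac{2i+1}{m+i+1}\,b_i=b_i-b_{i+1}.$$
Summing over $j\le i\le m$ and using Parseval's identity shows that the right side of (6), with $K=j-1$, equals $b_j/(m+1)$.

Let $a=j/s\le m$. The function $\ln\frac{a+x}{a-x}$ is convex in $x\in[0,a)$ and nonincreasing in $a$. Therefore
$$-\ln b_j=\sum_{l=1}^j\ln\frac{m+\frac12+(l-\frac12)}{m+\frac12-(l-\frac12)}\le\int_0^j\ln\frac{a+x}{a-x}\,dx .$$
The integral equals $(a+j)\ln(1+s)+(a-j)\ln(1-s)=2a\ln\mu-2j\ln\gamma$, which proves the lemma. □

We now give the upper bound.

**Theorem 3.7** *In Method 2.1, let $\Omega_1=P=I$ and $M_{\Omega_1}=A$.*

*(i) If $\|I-A\|_2\le\mu$ and $\Omega_2=sI$, then $\mathcal E(x^{(k)})\le\gamma^k\mathcal E(x^{(0)})$ for all $q$, $x^{(0)}$ and $k$.*

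*(ii) If $A\in\mathcal H_\mu$ and $\Omega_2=sD_A$, then the method converges for all $q$ and $x^{(0)}$, and $R\le\gamma$.*

*Proof* Put $J=I-A$ in case (i), and $J=D_A^{-1}B_A$ in case (ii). In both cases,
$$x^{(k)}-x^*=C(J)\big(|x^{(k-1)}|-|x^*|\big).$$
Lemma 3.5 with $\mu'=\mu$ gives (i).

For (ii), let $\mu<\mu'<1$, and choose a positive matrix $J'\ge|J|$ with $\rho(J')\le\mu'$. Let $u$ and $v$ be its right and left Perron vectors, and let $V=\operatorname{diag}(\sqrt{v_i/u_i})$. The positive vector $(\sqrt{u_iv_i})$ is both a right and a left eigenvector of $VJ'V^{-1}$. Hence
$$\|VJV^{-1}\|_2\le\|VJ'V^{-1}\|_2=\rho(J')\le\mu' .$$
By Lemma 3.5, the iteration has Lipschitz constant at most $(\gamma^2+2(\mu'^2-\mu^2)/s)^{1/2}$ in the norm $\|Vx\|_2$. This number tends to $\gamma$ as $\mu'\to\mu$. □

The next theorem places no structural assumption on $P$ or on the splitting.

**Theorem 3.8** *Let $A=I-\mu\Pi_n$ and suppose that $j=\lfloor sn\rfloor\ge2$. For every choice of $\Omega_1$, $\Omega_2$, $P$ and the splitting, Method 2.1 satisfies*
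$$R\ge\gamma\left(\frac{(1-\gamma)\,\mu^{1/s}\,j}{n\sqrt{n+1}}\right)^{1/j}.\tag{7}$$
*For fixed $\mu$, the right side is $\gamma-O(n^{-1}\ln n)$.*

*Proof* Let $G_\lambda=I-QH_\lambda$ and $\varrho=\max_\lambda\rho(G_\lambda)$. Take $q$ from Lemma 2.4. For fixed $k$ and for $x^{(0)}$ close enough to $x^*$, we have $x^{(k)}-x^*=G_\lambda^k(x^{(0)}-x^*)$. Hence $R\ge\varrho$.

The right side of (7) is less than $\gamma$, so we may assume $\varrho\le\gamma$. Then
$$\ln\det(QH_\lambda)=-\sum_{i\ge1}\frac{\operatorname{tr}G_\lambda^i}{i}.$$
The terms with $i<j$ form a polynomial of degree at most $j-1$ in $\lambda$. The sum of the other terms has modulus at most $n\varrho^j/(j(1-\gamma))$.

On the other hand, $\det A_\lambda=\det(I-\mu\Pi_n\Lambda)=1-\mu^n\lambda_1\cdots\lambda_n$. By (5),
$$\ln\det(QH_\lambda)=\ln|\det Q|+\ln\det W_\lambda+\lambda_1\cdots\lambda_n\ln(1-\mu^n),$$
and $\ln\det W_\lambda$ is an affine function on $\{0,1\}^n$. Comparing the two expressions, and applying Lemma 3.6 with $m=n$, gives
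$$\frac{n\varrho^j}{j(1-\gamma)}\ge|\ln(1-\mu^n)|\;\delta_{j-1}(\lambda_1\cdots\lambda_n)\ge\frac{\gamma^j\mu^{n-j/s}}{\sqrt{n+1}} .$$
Since $n-j/s<1/s$, we obtain (7). □

The matrix $I-\mu\Pi_n$ belongs to $\mathcal H_\mu$, so the two theorems give the following result.

**Corollary 3.9** *With the infimum taken over all $\Omega_1$, $\Omega_2$, $P$ and all splittings in Method 2.1,*
$$\sup_{A\in\mathcal H_\mu}\ \inf R=\frac{\mu}{1+\sqrt{1-\mu^2}} .$$

*Remark 3.10* The ingredients of Theorem 3.7 are classical. Lemma 3.5 is a Cayley transform estimate whose symmetric case underlies [6, 11], and the diagonal scaling goes back to Stoer and Witzgall [21]. The resulting parameter can lie outside the convergence domain of [26]. For $M_{\Omega_1}=A=I-\mu\Pi_n$ and $\Omega_2=sI$, the conditions of [26, Theorem 3.13] require $s>\mu$, which fails when $\mu\ge1/\sqrt2$.

## 4 The optimal adaptive parameters

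In this section, we bound Method 2.2 from below on block diagonal matrices with $N$ equal blocks.

Fix $m\ge2$ and $K\ge1$. A point $\sigma=(\sigma_1,\dots,\sigma_N)\in\Sigma^N$ determines a pattern $\lambda=(\lambda(\sigma_1),\dots,\lambda(\sigma_N))\in\{0,1\}^{mN}$. By a polynomial on $\Sigma^N$ we mean a polynomial in these $mN$ variables. Let $\sigma^b$ be obtained from $\sigma$ by replacing $\sigma_b$ with an independent copy. For a scalar or vector function $\varphi$ on $\Sigma^N$, put
$$\mathcal D_b(\varphi)=\tfrac12\,\mathbb E\|\varphi(\sigma)-\varphi(\sigma^b)\|_2^2 .$$

We use the following known facts.

**Lemma 4.11** *(i)* [7], [17, Chapter 8] *We have $\mathbb E\|\varphi-\mathbb E\varphi\|_2^2\le\sum_b\mathcal D_b(\varphi)$. If $\varphi$ is a sum of functions each depending on at most $j$ of the $\sigma_b$, then $\sum_b\mathcal D_b(\varphi)\le j\,\mathbb E\|\varphi\|_2^2$.*

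*(ii)* [12] *A sum of $L$ independent random variables with values in $[0,B]$ exceeds its mean by $u>0$ or more with probability at most $\exp(-2u^2/(LB^2))$. The same bound holds for deviations below the mean.*

The next lemma says that a few arbitrary functions, shared by all blocks, do not allow polynomials of degree $K$ to reproduce many functions outside $\mathcal P_K$ almost exactly.

**Lemma 4.12** *There is a positive integer $C_1$, depending only on $m$ and $K$, with the following property. Let $\nu\ge1$, $L=C_1\nu$ and $\tau>0$. Let $f_1,\dots,f_L$ be functions on $\Sigma$ with $\delta_K(f_a)\ge\tau$, and let*
$$y_a=\sum_{\alpha=1}^\nu c_\alpha\,p_{a\alpha},\qquad a=1,\dots,L,\tag{8}$$
*where the $c_\alpha$ are arbitrary real functions on $\Sigma^L$ and the $p_{a\alpha}$ are polynomials of degree at most $K$ on $\Sigma^L$. Then the set*
$$X=\Big\{\sigma\in\Sigma^L:\ \sum_{a=1}^L|y_a(\sigma)-f_a(\sigma_a)|\le\frac\tau2\Big\}$$
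*has probability less than $1/2$.*

*Proof* Let $\ell=|\Sigma|$. Define the *height* of a function $\psi$ on $\Sigma$ as the least $j$ with $\psi\in\mathcal P_j$ if $\psi\in\mathcal P_K$, and as $K+1$ otherwise. The height of a product is at most the sum of the heights of its factors. Let $\mathcal W_h$ be the span of all products $\prod_a\psi_a(\sigma_a)$ whose factors have total height at most $h$. Then $\mathcal W_h\mathcal W_{h'}\subseteq\mathcal W_{h+h'}$, and $\mathcal W_K$ contains all polynomials of degree at most $K$ on $\Sigma^L$.

For each $a$, choose an orthonormal basis $\phi_{a,1},\dots,\phi_{a,\ell}$ of the functions on $\Sigma$ by extending a basis of $\mathcal P_0$ successively to $\mathcal P_1,\dots,\mathcal P_K$ and to the whole space. We may take
$$\phi_{a,\ell}=(f_a-p_a)/\delta_K(f_a),$$
where $p_a$ is the orthogonal projection of $f_a$ onto $\mathcal P_K$. The height $h_i$ of $\phi_{a,i}$ does not depend on $a$, and $h_\ell=K+1$. The matrix
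$$U=\Big(\ell^{-L/2}\prod_{a=1}^L\phi_{a,i_a}(\sigma_a)\Big),$$
with rows indexed by $\sigma\in\Sigma^L$ and columns by $(i_1,\dots,i_L)$, is orthogonal. Its columns with $\sum_ah_{i_a}\le h$ form a basis of $\mathcal W_h$.

Let $\tilde U$ be obtained from $U$ by replacing each factor $\phi_{a,\ell}(\sigma_a)$ with $(y_a(\sigma)-p_a(\sigma_a))/\delta_K(f_a)$. We estimate the rank of $\tilde U$ from both sides.

*The rows.* Row $\sigma$ of $U$ is a Kronecker product of $L$ unit vectors. In $\tilde U$, the $a$th of these vectors is changed by at most $|y_a(\sigma)-f_a(\sigma_a)|/\tau$ in norm. So for $\sigma\in X$ the row changes by at most $\exp(1/2)-1<1/\sqrt2$ in norm. By the Eckart–Young theorem [9], a matrix with $|X|$ orthonormal rows has squared Frobenius distance at least $|X|-j$ from every matrix of rank $j$. Thus
$$\operatorname{rank}\tilde U\ge|X|/2 .\tag{9}$$

*The columns.* Put $h_i'=h_i$ for $i<\ell$, and $h'_\ell=K$. By (8), column $(i_1,\dots,i_L)$ of $\tilde U$ is a sum of terms, each of which is a monomial of degree at most $L$ in $c_1,\dots,c_\nu$ times an element of $\mathcal W_{\sum_ah'_{i_a}}$. There are $\binom{L+\nu}{\nu}$ such monomials.

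Let $\bar h$ be the mean of $h_1,\dots,h_\ell$. The mean of $h_1',\dots,h_\ell'$ is $\bar h-1/\ell$. Put
$$h=L\Big(\bar h-\frac1{2\ell}\Big),\qquad\beta=\exp\Big(-\frac1{2\ell^2(K+1)^2}\Big).$$
Apply Lemma 4.11(ii) to a uniformly random column index. It shows that $\dim\mathcal W_h\le\beta^L\ell^L$, and that at most $\beta^L\ell^L$ columns have $\sum_ah'_{i_a}>h$. Consequently,
$$\operatorname{rank}\tilde U\le\Big(\binom{L+\nu}{\nu}+1\Big)\beta^L\ell^L\le2\big(3(C_1+1)\beta^{C_1}\big)^\nu\ell^L .$$
Choose $C_1$ so that $3(C_1+1)\beta^{C_1}<1/8$. Then the rank is less than $\ell^L/4$, and (9) gives $|X|<\ell^L/2$. □

Lemma 4.12 excludes only very accurate approximations. We now exclude errors as large as a fixed fraction of $\delta_K(f)$, without assuming any bound on the polynomials or on the coefficients.

**Lemma 4.13** *Let $f$ be a function on $\Sigma$ with $\delta=\delta_K(f)>0$, and put $T(\sigma)=(f(\sigma_1),\dots,f(\sigma_N))^T$. There is a constant $C_2$, depending only on $m$, $K$ and $f$, with the following property. If $\nu\ge1$, $N\ge C_2\nu^5$, and the entries of $v_1,\dots,v_\nu:\Sigma^N\to\mathbf R^N$ are polynomials of degree at most $K$, then for some $\sigma\in\Sigma^N$,*
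$$\min_{c\in\mathbf R^\nu}\Big\|T(\sigma)-\sum_{\alpha=1}^\nu c_\alpha v_\alpha(\sigma)\Big\|_2\ge\frac{\delta}{16}\sqrt N .\tag{10}$$

*Proof* By scaling, we may assume $|f|\le1$, so that $\delta\le1$. Let $L=C_1\nu$, $\varepsilon=\delta/(200L)$ and $C_2=4\cdot10^6KC_1^4/\delta^2$. Then $N\ge2L$ and
$$50L^2K\nu/N\le\varepsilon^2/2 .\tag{11}$$
Let $\Gamma(\sigma)$ be the orthogonal projector onto the span of the $v_\alpha(\sigma)$, and put $y=\Gamma T$. Suppose that (10) fails for every $\sigma$. We shall find $L$ blocks on which $y$ contradicts Lemma 4.12.

*Step 1: The projector varies slowly.* Let $\nu'$ be the largest rank of $\Gamma(\sigma)$. Select $\nu'$ of the $v_\alpha$ that are linearly independent at some point. Let $\omega(\sigma)$ be the vector of all minors of order $\nu'$ of the matrix with these columns, with $\omega=1$ if $\nu'=0$. Put $w=\|\omega\|_2$, and scale $\omega$ so that $\mathbb Ew^2=1$. The entries of $\omega$ have degree at most $K\nu$, so Lemma 4.11(i) gives
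$$\sum_b\mathcal D_b(w)\le\sum_b\mathcal D_b(\omega)\le K\nu .\tag{12}$$

For any two points $\sigma$ and $\sigma'$, we claim that
$$w(\sigma)\,\|\Gamma(\sigma)-\Gamma(\sigma')\|_2\le\|\omega(\sigma)-\omega(\sigma')\|_2 .\tag{13}$$
This is clear if $\nu'=0$. It is also clear if $\omega(\sigma)$ or $\omega(\sigma')$ vanishes, because two orthogonal projectors differ by at most $1$ in norm. Otherwise, the selected vectors form bases of the two ranges. Let $\vartheta_i$ be the principal angles between these ranges, so that $\|\Gamma(\sigma)-\Gamma(\sigma')\|_2=\max_i\sin\vartheta_i$ [9]. By the Cauchy–Binet formula, the angle $\Theta$ between the lines through $\omega(\sigma)$ and $\omega(\sigma')$ satisfies $\cos\Theta=\prod_i\cos\vartheta_i$. Hence $\max_i\sin\vartheta_i\le\sin\Theta$. Since $w(\sigma)\sin\Theta$ is the distance from $\omega(\sigma)$ to the second line, (13) follows.

Put $Y=wy$, and use primes for values at $\sigma^b$. Then
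$$Y-Y'=w(\Gamma-\Gamma')T+w\Gamma'(T-T')+(w-w')\Gamma'T' .$$
We have $\|T\|_2,\|T'\|_2\le\sqrt N$ and $\|T-T'\|_2\le2$. So (13) gives $\|Y-Y'\|_2\le2\sqrt N\|\omega-\omega'\|_2+2w$. By (12),
$$\sum_b\mathcal D_b(Y)\le8NK\nu+4N\le12NK\nu .\tag{14}$$

*Step 2: Restriction to $2L$ blocks.* Choose a set $S$ of $2L$ blocks uniformly at random, and fix the other coordinates at independent uniformly random values. Let $\mathbb E_S$ denote the average over the coordinates in $S$. Put $\bar w=\mathbb E_Sw$. For $a\in S$, put $f_a=\mathbb E_{S\setminus\{a\}}Y_a$, which is a function of $\sigma_a$ alone. Define
$$Z_1=\mathbb E_S(w-\bar w)^2+\sum_{a\in S}\mathbb E_S(Y_a-f_a(\sigma_a))^2,\qquad Z_2=\frac1{2L}\sum_{a\in S}\mathbb E_S\big(Y_a-wf(\sigma_a)\big)^2 .$$
A given block lies in $S$ with probability $2L/N$, and two distinct blocks lie in $S$ with probability at most $4L^2/N^2$. Apply the first inequality of Lemma 4.11(i) to the coordinates in $S$ for $w$, and to those in $S\setminus\{a\}$ for $Y_a$. Together with (11), (12) and (14), this gives
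$$\mathbb EZ_1\le\frac{2L}NK\nu+\frac{4L^2}{N^2}\,12NK\nu\le\frac{\varepsilon^2}2 .$$
Since (10) fails everywhere,
$$\mathbb EZ_2=\frac1N\,\mathbb E\big(w^2\|y-T\|_2^2\big)\le\frac{\delta^2}{256}.$$
The expectation of $\mathbb E_Sw^2$ is $1$. Hence some choice of $S$ and of the fixed coordinates satisfies
$$\frac{Z_1}{\varepsilon^2}+\frac{128Z_2}{\delta^2}\le\mathbb E_Sw^2,\qquad \mathbb E_Sw^2>0 .$$
Fix this choice. Then $\mathbb E_Sw^2\le\bar w^2+Z_1\le\bar w^2+\varepsilon^2\,\mathbb E_Sw^2$, so $\mathbb E_Sw^2\le2\bar w^2$. Divide $w$, $Y$ and the $f_a$ by the constant $\bar w$. This leaves $y$ unchanged, and we now have
$$\bar w=1,\qquad Z_1\le2\varepsilon^2,\qquad Z_2\le\delta^2/64 .\tag{15}$$

*Step 3: The contradiction.* From now on, norms and probabilities refer to the coordinates in $S$. By (15), there is a set $S'\subset S$ of $L$ blocks with $\|Y_a-wf(\sigma_a)\|\le\delta/4$ for $a\in S'$. For these blocks, Jensen's inequality gives
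$$\|f_a-f\|\le\|Y_a-wf(\sigma_a)\|+\|w-1\|\le\frac\delta4+\sqrt2\,\varepsilon\le\frac\delta2 .$$
Thus $\delta_K(f_a)\ge\delta/2$ and $\|f_a\|\le3/2$.

Let $\Delta=\sum_{a\in S'}|y_a-f_a(\sigma_a)|$. Since $w(y_a-f_a)=(Y_a-f_a)+(1-w)f_a$, the Cauchy–Schwarz inequality and (15) give
$$\mathbb E_S(w\Delta)\le L\Big(1+\frac32\Big)\sqrt2\,\varepsilon<4L\varepsilon=\frac\delta{50}.\tag{16}$$

For every value of the coordinates outside $S'$, the functions $y_a$, $a\in S'$, have the form (8), because $y(\sigma)$ lies in the span of the $v_\alpha(\sigma)$. Lemma 4.12 with $\tau=\delta/2$ shows that $\Delta>\delta/4$ with probability greater than $1/2$. By Chebyshev's inequality, $w<1/2$ with probability at most $8\varepsilon^2<1/4$. Hence
$$\mathbb E_S(w\Delta)\ge\frac14\cdot\frac12\cdot\frac\delta4=\frac\delta{32},$$
which contradicts (16). □

We use two kinds of blocks $\hat A$ of order $m$, each with two unit vectors $g_0$ and $g_1$:
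$$\hat A=I-\mu\Pi_m,\qquad g_0=e_1,\quad g_1=e_m,\tag{17}$$
$$\hat A=(1+\mu)I-\frac{2\mu}mee^T,\qquad g_0=g_1=\frac e{\sqrt m}.\tag{18}$$
Both are $M$-matrices with $\|I-\hat A\|_2=\mu$. The first belongs to $\mathcal H_\mu$. The second is symmetric with eigenvalues $1\pm\mu$. For $\lambda\in\{0,1\}^m$, put
$$f(\lambda)=g_1^T\Lambda\hat A_\lambda^{-1}g_0 .\tag{19}$$

**Lemma 4.14** *For each of (17) and (18), and for every $K\ge1$, there is an order $m$ such that*
$$\delta_K(f)\ge\frac{s\,\gamma^{K+1}}{4(K+2)} .$$

*Proof* Let $u=\hat A_\lambda^{-1}g_0$.

Case 1: For (17), we have $u_{i+1}=\mu\lambda_iu_i$ for $i<m$, and $u_1=1+\mu\lambda_mu_m$. Hence
$$f=\lambda_mu_m=\frac{\mu^{m-1}}{1-\mu^m}\,\lambda_1\cdots\lambda_m .$$
Take $m=\lceil(K+1)/s\rceil$. Since $m-1<(K+1)/s$, Lemma 3.6 gives $\delta_K(f)\ge\gamma^{K+1}/\sqrt{m+1}$. This suffices, because $m+1\le(K+3)/s$.

Case 2: For (18), multiply $\hat A_\lambda u=g_0$ by $g_1^T\Lambda$. This gives
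$$f=\frac{\xi}{1+\mu-2\mu\xi},\qquad\xi=\frac tm .$$
Let $p$ be a polynomial in $\xi$ of degree at most $K$. Then $\hat p=(1+\mu-2\mu\xi)(f-p)$ is a polynomial of degree at most $K+1$, and $\hat p(\xi_0)=\xi_0>1$ at $\xi_0=(1+\mu)/(2\mu)$.

Expand $\hat p$ in the orthonormal basis $\sqrt{2i+1}\,L_i(2\xi-1)$ of $L^2(0,1)$, where $L_i$ is the Legendre polynomial. Laplace's integral [22] gives $|L_i(x)|\le(x+\sqrt{x^2-1})^i$ for $x\ge1$. At $x=2\xi_0-1=1/\mu$ this bound is $\gamma^{-i}$. By the Cauchy–Schwarz inequality,
$$1\le(K+2)\gamma^{-K-1}\|\hat p\|_{L^2(0,1)}\le2(K+2)\gamma^{-K-1}\|f-p\|_{L^2(0,1)} .$$
As $m\to\infty$, the discrete Gram matrix of $1,\xi,\dots,\xi^K,f$ converges to their Gram matrix in $L^2(0,1)$. So the right side of (6) converges to $\min_p\|f-p\|^2_{L^2(0,1)}$, and every sufficiently large $m$ has the required property. □

We can now prove the main theorem.

**Theorem 4.15** *Let $0<\mu<1$, $0<\eta<\gamma$ and $k\ge1$. For each of (17) and (18), there are integers $m$, $N_0$ and a number $c>0$ such that the following holds for $N\ge N_0$, $n=mN$ and $A=I_N\otimes\hat A$.*

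*For all positive diagonal $\Omega_1$, $\Omega_2$ and every space $\mathcal Q$ with $\dim\mathcal Q\le n^c$, there are a vector $q$, for which $x^*$ has no zero entry, and a direction $v\ne0$ with this property: whenever a sequence (3) starts at $x^{(0)}=x^*+\varepsilon v$ with $\varepsilon>0$, and $x^{(0)},\dots,x^{(k)}$ have the same signs as $x^*$, we have*
$$\mathcal E(x^{(k)})>\eta^k\,\mathcal E(x^{(0)}).$$

*Proof* Since $\eta<\gamma$, there is a positive multiple $K$ of $k$ with
$$\frac{s^2\gamma^{K+1}}{64(K+2)}>\frac{\eta^K}{1-\mu}.\tag{20}$$
Take $m$ from Lemma 4.14, and take $C_2$ from Lemma 4.13 for the function (19). Put $c=1/(6K)$, and choose $N_0$ so that $N\ge C_2K^5(mN)^{5/6}$ for $N\ge N_0$.

For $\lambda\in\{0,1\}^n$, call a sequence $d^{(0)},d^{(1)},\dots$ a *run* if
$$d^{(j)}=d^{(j-1)}-\sum_{i<j}Q_{ji}H_\lambda d^{(i)}\qquad\text{for some }Q_{ji}\in\mathcal Q .\tag{21}$$
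By Lemma 2.4 and homogeneity, it suffices to find $\lambda$ and $v\ne0$ such that every run from $v$ satisfies $\|d^{(k)}\|_\lambda>\eta^k\|v\|_\lambda$.

Suppose that there is no such pair. Runs can be concatenated, because $0\in\mathcal Q$. Hence, for all $\lambda$ and $v$, some run from $v$ satisfies $\|d^{(K)}\|_\lambda\le\eta^K\|v\|_\lambda$. Apply this to $v=H_\lambda^{-1}g$, where $g=e\otimes g_0$. Since $\|v\|_\lambda\le\|A_\lambda^{-1}g\|_2\le\sqrt N/(1-\mu)$, for every $\lambda$ there is a run from this $v$ with
$$\|d^{(K)}\|_\lambda\le\frac{\eta^K\sqrt N}{1-\mu}.\tag{22}$$

Let $Q_1,\dots,Q_l$ span $\mathcal Q$, where $1\le l\le n^c$. Since $H_\lambda d^{(i)}=g+H_\lambda(d^{(i)}-v)$, induction in (21) shows that $d^{(K)}-v$ is a linear combination of the vectors
$$Q_{\alpha_1}H_\lambda Q_{\alpha_2}H_\lambda\cdots H_\lambda Q_{\alpha_i}\,g,\qquad1\le i\le K .\tag{23}$$
Their entries are polynomials of degree at most $K-1$ in $\lambda$. Their number $\nu$ satisfies $\nu\le Kl^K\le Kn^{1/6}$, so $N\ge C_2\nu^5$.

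Let
$$\Phi_\lambda=(I_N\otimes g_1^T)\Lambda W_\lambda=2(I_N\otimes g_1^T)\Omega_1\Lambda .$$
Then $\|d\|_\lambda\ge s\|\Phi_\lambda d\|_2$ for every $d$. The images of the vectors (23) under $\Phi_\lambda$ have entries of degree at most $K$ in $\lambda$. By (5) and (19),
$$\Phi_\lambda v=(I_N\otimes g_1^T)\Lambda A_\lambda^{-1}g$$
is the vector $T$ of Lemma 4.13. That lemma therefore gives a pattern $\lambda$ for which every run from $v$ satisfies
$$\|d^{(K)}\|_\lambda\ge s\,\frac{\delta_K(f)}{16}\sqrt N\ge\frac{s^2\gamma^{K+1}}{64(K+2)}\sqrt N .$$
By (20), this contradicts (22). □

By a *strategy* we mean a rule that makes all the choices in Method 2.2, for matrices of every order. Call it *admissible* if it has two properties:

- $\dim\mathcal Q\le n^{o(1)}$, uniformly in $A$, as $n\to\infty$;
- whenever $x^*$ has no zero entry, and $v$ and $j$ are fixed, the iterate $x^{(j)}$ obtained from $x^{(0)}=x^*+\varepsilon v$ tends to $x^*$ as $\varepsilon\downarrow0$.

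**Corollary 4.16** *Let $\mathcal A$ be either the class $\{A\in\mathcal H_\mu:\|I-A\|_2\le\mu\}$ or the class of symmetric matrices with spectrum in $[1-\mu,1+\mu]$. For every $k\ge1$,*
$$\min_{\text{admissible strategies}}\ \ \sup_{A\in\mathcal A,\ q,\ x^{(0)}\ne x^*}\ \frac{\mathcal E(x^{(k)})}{\mathcal E(x^{(0)})}=\gamma^k .$$
*The same holds for the class of all $A$ with $\|I-A\|_2\le\mu$. The minimum is attained by the unrelaxed method of Theorem 3.7(i).*

*Proof* For an admissible strategy, the dimension condition of Theorem 4.15 holds for large $N$, and the sign condition holds for small $\varepsilon$. Letting $\eta\to\gamma$ gives the lower bound. The method of Theorem 3.7(i) is admissible and attains it. □

*Remark 4.17* The second admissibility property holds if the $Q_{ji}$ stay bounded as $\varepsilon\downarrow0$, or if they are unchanged when all errors are multiplied by the same positive number. So it holds for Strategies 1–5 and the ideal parameter of [26], and for Anderson acceleration with least squares coefficients.

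Some bound on $\dim\mathcal Q$ is necessary. The block diagonal matrices form a space of dimension $mn$ that contains every $H_\lambda^{-1}$, and the Newton step $Q_{10}=H_\lambda^{-1}$ reaches $x^*$ from any point of its orthant.

In the symmetric case, $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=(1+\mu)/(1-\mu)$. Thus the factor in [6, 8, 11] is optimal among all admissible strategies.

## 5 Examples

The first example compares the optimal parameter with the usual one. The second shows that one adaptive scalar can be stronger than all prescribed matrices. The numbers below are evaluated from closed formulas.

*Example 5.18* Let $A=I-\mu\Pi_n$, $\Omega_1=P=I$ and $M_{\Omega_1}=A$. For $\Omega_2=D_A=I$, the matrix multiplying $|x^{(k-1)}|$ is $\mu(2I-\mu\Pi_n)^{-1}\Pi_n$. Its norm is $\mu/(2-\mu)$, which is also its eigenvalue for the eigenvector $e$. Hence $R=\mu/(2-\mu)$. For $\Omega_2=sD_A$, we have $R\le\gamma$.

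**Table 1** The two factors, and the least power (IT) of each that is at most $10^{-6}$

| $\mu$ | $\mu/(2-\mu)$ | IT | $\gamma$ | IT |
|---|---|---|---|---|
| 0.9 | 0.8182 | 69 | 0.6268 | 30 |
| 0.99 | 0.9802 | 691 | 0.8676 | 98 |
| 0.999 | 0.9980 | 6908 | 0.9562 | 309 |

As $\mu\to1$, the first count grows like $(1-\mu)^{-1}$ and the second like $(1-\mu)^{-1/2}$. By Theorem 3.8, any further gain from a constant matrix $P$ or from another splitting vanishes as $n\to\infty$.

*Example 5.19* Let $A$ be a single block (18), with $m$ chosen for a given $K$ by Lemma 4.14. Suppose first that the matrices $Q_{ji}$ in (21) are prescribed independently of $\lambda$. For $d^{(0)}=H_\lambda^{-1}g_0$, the proof of Theorem 4.15 shows that $\Phi_\lambda d^{(K)}=f-p$ for a single polynomial $p\in\mathcal P_K$. Hence, for some $\lambda$,
$$\|d^{(K)}\|_\lambda\ge\frac{s^2(1-\mu)\gamma^{K+1}}{4(K+2)}\,\|d^{(0)}\|_\lambda .$$

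Now take $\Omega_1=\Omega_2=M_{\Omega_1}=\frac12I$ and $P=\theta_jI$ at step $j$, so that $d^{(j)}=(I-\theta_jA_\lambda)d^{(j-1)}$. With $\xi=e^T\lambda/m$, choose
$$\theta_1=\frac1{1+\mu},\qquad\theta_2=\frac1{1+\mu-2\mu\xi},\qquad\theta_3=1 .$$
The principal submatrix of $A$ selected by $\lambda$ is symmetric, and its eigenvalues belong to $\{1/\theta_1,1/\theta_2\}$. Since $\Lambda A_\lambda=\Lambda A\Lambda$, it follows that $\Lambda d^{(2)}=0$. Then $A_\lambda d^{(2)}=d^{(2)}$, so $d^{(3)}=0$.

Thus a matrix that is hard for all prescribed parameter matrices can be solved locally in three adaptive steps. This is why Theorem 4.15 uses many blocks and needs Lemma 4.13.

## 6 Conclusions

We have determined the best worst-case convergence factor of the relaxation modulus-based matrix splitting iteration method on $\mathcal H_\mu$. It equals $\mu/(1+\sqrt{1-\mu^2})$ and is attained with $P=I$ and $\Omega_2=\sqrt{1-\mu^2}\,D_A$, at the cost of one solve with the fixed matrix $\Omega_2+A$ per step. Neither constant parameter matrices nor admissible adaptive strategies improve it.

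These are worst-case statements, and they are consistent with the gains observed in [26] for particular problems and cheap splittings. The order $N_0$ in our proof is very large and the exponent $c$ is small. It remains open where, between $n^c$ and a multiple of $n$, the dimension of $\mathcal Q$ begins to help. Methods whose iterates leave the orthant of the solution however close they start, and methods that update $|x|$ within a sweep, are not covered.
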